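\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\Ubad}{U_{ij}^{\mathrm{bad}}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\tr}{Tr}

\title{A Short Proof of Exact Separation in\\ Partial Permutation Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CEMP-Partial algorithm of Li, Shi and Lerman separates clean from adversarially corrupted partial permutations. The existing proof of this guarantee rests on two combinatorial lemmas, which require four injective maps and a concavity argument. We give a self-contained proof that consists of one short count and one short induction, with the same hypotheses and the same constants. It uses no upper estimate for the inconsistency of a corrupted cycle other than the trivial bound of $1$. The same argument shows that the estimates on clean edges decay doubly exponentially.
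\end{abstract}

\section{Introduction}

Partial permutation synchronization (PPS) models the matching of keypoints across many images. Every image shows some of the $m$ points of a 3D scene. Matches between keypoints are measured for certain pairs of images, and some measurements are wrong. To recover which scene point lies behind each keypoint, it is useful to decide first which pairs can be trusted.

Li, Shi and Lerman \cite{LSL} introduced CEMP-Partial for this task. It scores a pair of images by a weighted average of the inconsistencies of the 3-cycles through that pair, and it repeatedly discounts cycles whose other two edges have high scores. Their main theorem states that, under deterministic conditions, the scores of clean pairs tend to zero while those of corrupted pairs stay bounded away from zero.

The apparent difficulty is that partial permutations do not form a group, so no invariant metric relates the inconsistency of a cycle to the corruption of its edges. Most of the proof in \cite{LSL} builds combinatorial substitutes for this relation. We show that very little of it is needed.

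\subsection{Related Works}

Early guarantees for synchronizing full or partial permutations assume random errors and concern spectral \cite{PKS} or semidefinite \cite{CGH} relaxations. More recently, Lindsey and Shi \cite{LiSh} proved that entropy-regularized relaxations of PPS select the ground truth on uncorrupted data as the regularization vanishes. Huroyan and Lerman \cite{HL} analyzed the projected power method under random corruption, including partial permutations with a common support. None of these results covers CEMP-Partial.

Cycle-edge message passing (CEMP) is due to Lerman and Shi \cite{CEMP}, who proved linear convergence for compact groups under adversarial corruption. Shi, Li and Lerman \cite{IRGCL} studied it for full permutations under a nonuniform random model.

The only proof of the partial permutation theorem that we know of is the original one, in the supplemental material of \cite{LSL}. Its Lemma~1 bounds cycle inconsistency from above by an injection from triples of keypoints into scene points. Its Lemma~2 bounds an average inconsistency from below by three more injections and Jensen's inequality. An induction adapted from \cite{CEMP} then combines the two.

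We borrow the following ideas, and prove everything we use. The overall induction and its exponential estimate come from \cite{CEMP,LSL}. The description of inconsistency as a fraction of keypoint triples comes from \cite{LSL}, as does the one injection we keep (denoted there by $g_{ij,k}$). The fact that a nonzero corruption level is at least $1/m$ also appears in \cite{LSL}, where it only settles a degenerate case of Lemma~1. The language of open and closed wedges is standard in network analysis \cite{SPK}.

\subsection{Contributions of This Work}

We prove the main theorem of \cite{LSL} in full, with three simplifications.
\begin{itemize}
\item We eliminate the upper-bound lemma. Since corruption levels cannot lie in $(0,1/m)$, all bad cycles receive uniformly small weights, and the values of their inconsistencies do not matter.
\item We prove the lower bound in a few lines. The observation that a keypoint lies on at most three wedges replaces two injections and the concavity argument.
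\item We run the induction on the weights instead of the scores. The base case is then immediate, and each conclusion is derived only once.
\end{itemize}
The proof also yields a doubly exponential rate. A separate example, which the proof does not use, shows that no finer estimate could improve the order in $m$ of the theorem's corruption threshold.

\section{Partial Permutation Synchronization}
\label{sec:pps}

Let $G=([n],E)$ be a graph whose nodes are images. Image $i$ has $m_i\ge1$ keypoints, which carry distinct unknown labels from $[m]$. The binary $m_i\times m$ matrix $\bP_i^*$ records these labels. For each $ij\in E$ one observes a binary $m_i\times m_j$ matrix $\bX_{ij}=\bX_{ji}^\top$ with row and column sums at most $1$. Two keypoints are \emph{matched}, or are \emph{partners}, if the corresponding entry is $1$. An edge is \emph{good} if $\bX_{ij}=\bP_i^*\bP_j^{*\top}$ and \emph{bad} otherwise. We write $E_g$ and $E_b$ for the two sets of edges. The measurements on $E_b$ are arbitrary.

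It is convenient to name keypoints by their labels. Let $S_i\subseteq[m]$ be the set of labels in image $i$, and for $x\in S_i$ let $x_i$ be the keypoint of image $i$ with label $x$. The model then says:
\begin{itemize}
\item[(P1)] A keypoint has at most one partner in any other image.
\item[(P2)] An edge $ij$ is good if and only if its matches are exactly the pairs $x_ix_j$ with $x\in S_i\cap S_j$.
\end{itemize}

\section{Brief Review of CEMP-Partial}

\subsection{The Cycle Inconsistency Measure}
\label{sec:wedges}

For $ij\in E$ let $N_{ij}=\{k: ik,jk\in E\}$, and identify $k\in N_{ij}$ with the cycle $ijk$. The algorithm requires each $N_{ij}$ to be nonempty. The inconsistency of $ijk$ is defined in \cite{LSL} as
\begin{equation}\label{eq:d}
d_{ijk}=1-\frac{3\tr(\bX_{ij}\bX_{jk}\bX_{ki})}
{\nnz(\bX_{ki}\bX_{ij})+\nnz(\bX_{kj}\bX_{ji})+\nnz(\bX_{ik}\bX_{kj})},
\end{equation}
where $\nnz$ counts nonzero entries.

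A \emph{wedge} of $ijk$ is an undirected path $(a,b,c)$ of two matches with one keypoint in each of the three images. Its \emph{center} is $b$. It is \emph{closed} if $a$ and $c$ are matched, and \emph{open} otherwise. By (P1), the three terms in the denominator of \eqref{eq:d} count the wedges centered in images $i$, $j$ and $k$. The trace counts triangles of matches, and each triangle contains three closed wedges. Thus
\begin{equation}\label{eq:wedge}
d_{ijk}=\frac{\text{number of open wedges of }ijk}{\text{number of wedges of }ijk}\in[0,1].
\end{equation}
A cycle without wedges is consistent in the sense of \cite{LSL}, and we set $d_{ijk}=0$ for it. (If such a cycle contains a bad edge, the proof allows any value in $[0,1]$.)

\subsection{The CEMP-Partial Algorithm}

Given positive parameters $\beta_0,\beta_1,\dots$, the algorithm starts from $w_{ijk}^{(0)}=1$ and computes, for $t\ge0$, $ij\in E$ and $k\in N_{ij}$,
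\begin{equation}\label{eq:alg}
s_{ij}^{(t)}=\frac{\sum_{k\in N_{ij}}w_{ijk}^{(t)}d_{ijk}}{\sum_{k\in N_{ij}}w_{ijk}^{(t)}},
\qquad
w_{ijk}^{(t+1)}=\exp\Bigl(-\beta_t\bigl(s_{ik}^{(t)}+s_{jk}^{(t)}\bigr)\Bigr).
\end{equation}
The scores $s_{ij}^{(t)}$ are exactly those of \cite{LSL}; we have only shifted the index of the weights by one. All scores lie in $[0,1]$, so all weights lie in $(0,1]$.

\section{Theoretical Guarantees for CEMP-Partial}
\label{sec:theory}

\noindent{\bf Definitions:}
The following notions are those of \cite{LSL}, in the notation of \S\ref{sec:pps}. The \emph{good cycles} of an edge $ij$ form the set $G_{ij}=\{k: ik,jk\in E_g\}$, and its \emph{bad cycles} form the set $B_{ij}=N_{ij}\setminus G_{ij}$. Put
\[
\lambda=\max_{ij\in E}|B_{ij}|/|N_{ij}|.
\]
Let $U_{ij}=S_i\cup S_j$. A label $x\in U_{ij}$ belongs to $\Ubad$ if either
\begin{itemize}
\item[(a)] $x$ lies in both $S_i$ and $S_j$, but $x_i$ and $x_j$ are not matched to each other; or
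\item[(b)] $x$ lies in only one of $S_i$ and $S_j$, but $\bX_{ij}$ gives its keypoint a partner.
\end{itemize}
The \emph{corruption level} of $ij$ is $s_{ij}^*=|\Ubad|/|U_{ij}|$.

\begin{definition}\label{def:ver}
Let $0<p_v\le1$. The graph $G$ is $p_v$-cycle verifiable if each $ij\in E$ has at least $p_v|G_{ij}|$ good cycles $k$ such that every keypoint of images $i$ and $j$ has a partner in image $k$.
\end{definition}

\noindent{\bf Formulation of the Main Theorem:}

\begin{theorem}[{\cite[Theorem 1]{LSL}}]\label{thm:main}
Let $G$ be $p_v$-cycle verifiable and let $\beta_t=\beta_0r^t$, where
\[
0<\beta_0\le\frac1{2\lambda}
\qquad\text{and}\qquad
1<r<\frac{(1-\lambda)^2p_v}{6em\lambda}.
\]
Then, for every $t\ge0$,
\begin{align}
s_{ij}^{(t)}&\le\frac1{2\beta_0r^t} &&\text{for all } ij\in E_g,\label{eq:good}\\
s_{ij}^{(t)}&\ge\frac{p_v}{3e}(1-\lambda)\,s_{ij}^* &&\text{for all } ij\in E_b.\label{eq:bad}
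\end{align}
\end{theorem}

When $\lambda=0$, the upper bounds on $\beta_0$ and $r$ are read as $+\infty$. The statement in \cite{LSL} also lists the condition
\[
\lambda<1+\frac{3em}{p_v}-\sqrt{\frac{3em}{p_v}\Bigl(2+\frac{3em}{p_v}\Bigr)}.
\]
This says precisely that the interval for $r$ is nonempty, so we do not assume it separately.

The complete proof is in \S\ref{sec:proof} of the supplemental material. Along the way it gives a doubly exponential strengthening of \eqref{eq:good}:
\begin{equation}\label{eq:fast}
s_{ij}^{(t+1)}\le\frac{e\lambda}{1-\lambda}
\exp\Bigl(-\frac{p_v(1-\lambda)}{3em}\,\beta_0r^t\Bigr)
\qquad\text{for all } ij\in E_g,\ t\ge0.
\end{equation}

\section{Conclusion}

The guarantee for CEMP-Partial follows from two facts. A bad label that is visible in a good cycle opens a wedge, and a bad edge has at least one bad label. The limitations of the theorem remain: good edges must be noiseless, the graph must be verifiable, and $\lambda$ must be of order at most $1/m$. We show in \S\ref{sec:sharp} that the last restriction is necessary for \eqref{eq:good}. We do not address whether a weaker form of separation holds for larger $\lambda$.

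\begin{thebibliography}{9}

\bibitem{CGH}
Y.~Chen, L.~J. Guibas and Q.~Huang.
Near-optimal joint object matching via convex relaxation.
In \emph{ICML}, pages 100--108, 2014.

\bibitem{HL}
V.~Huroyan and G.~Lerman.
Recovery theory for projected power iterations in permutation synchronization.
arXiv:2609.09502, 2026.

\bibitem{CEMP}
G.~Lerman and Y.~Shi.
Robust group synchronization via cycle-edge message passing.
arXiv:1912.11347, 2019.

\bibitem{LSL}
S.~Li, Y.~Shi and G.~Lerman.
Fast, accurate and memory-efficient partial permutation synchronization.
In \emph{CVPR}, pages 15735--15743, 2022. arXiv:2203.16505.

\bibitem{LiSh}
M.~Lindsey and Y.~Shi.
Fast entropy-regularized SDP relaxations for permutation synchronization.
arXiv:2506.20191, 2025.

\bibitem{PKS}
D.~Pachauri, R.~Kondor and V.~Singh.
Solving the multi-way matching problem by permutation synchronization.
In \emph{NIPS}, pages 1860--1868, 2013.

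\bibitem{SPK}
C.~Seshadhri, A.~Pinar and T.~G. Kolda.
Triadic measures on graphs: the power of wedge sampling.
In \emph{SIAM International Conference on Data Mining}, 2013. arXiv:1202.5230.

\bibitem{IRGCL}
Y.~Shi, S.~Li and G.~Lerman.
Robust multi-object matching via iterative reweighting of the graph connection Laplacian.
In \emph{NeurIPS}, 2020. arXiv:2006.06658.

\end{thebibliography}

\appendix
\begin{center}
\LARGE Supplemental Material
\end{center}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

\subsection{Lower Bound for the Inconsistency of Good Cycles}

\begin{lemma}\label{lem:count}
If $G$ is $p_v$-cycle verifiable, then $\sum_{k\in G_{ij}}d_{ijk}\ge\frac13p_v|G_{ij}|\,s_{ij}^*$ for all $ij\in E$.
\end{lemma}

\begin{proof}
Fix $k\in G_{ij}$. By (P1), a wedge of $ijk$ is determined by its keypoint in image $i$ and by the image that contains its center. Hence there are at most $3|S_i|\le3|U_{ij}|$ wedges.

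Every $x\in\Ubad\cap S_k$ gives an open wedge through $x_k$. In case (a), take $(x_i,x_k,x_j)$. In case (b), assume by symmetry that $x\in S_i\setminus S_j$ and that $x_i$ is matched to $y_j$. Take $(x_k,x_i,y_j)$, which is open because $y\ne x$ and $jk$ is good. These wedges are distinct, since their keypoints in image $k$ are distinct. By \eqref{eq:wedge},
\[
d_{ijk}\ge\frac{|\Ubad\cap S_k|}{3|U_{ij}|}.
\]
By Definition \ref{def:ver} and (P2), each $x\in\Ubad$ lies in $S_k$ for at least $p_v|G_{ij}|$ indices $k\in G_{ij}$. Summing over $k\in G_{ij}$ proves the lemma.
\end{proof}

\subsection{Conclusion of Theorem \ref{thm:main}}

The condition on $r$ forces $\lambda<1$, so $c:=p_v(1-\lambda)/(3e)$ is positive. Consider the following statement about the weights:
\begin{equation}\tag{$H_t$}
\text{for all } ij\in E:\qquad
w_{ijk}^{(t)}\ge\frac1e\ \text{ for } k\in G_{ij},
\qquad\text{and}\qquad
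\frac{\sum_{k\in B_{ij}}w_{ijk}^{(t)}}{\sum_{k\in N_{ij}}w_{ijk}^{(t)}}\le\frac1{2\beta_t}.
\end{equation}
It holds for $t=0$, because all initial weights are $1$ and $\lambda\le1/(2\beta_0)$. We assume $(H_t)$ and deduce \eqref{eq:good}, \eqref{eq:bad} and $(H_{t+1})$.

\medskip\noindent{\bf Good edges.}
Let $ij\in E_g$. If $k\in G_{ij}$, then by (P2) the keypoints of any wedge of $ijk$ share one label, so the wedge is closed. Thus $d_{ijk}=0$ on $G_{ij}$, while $d_{ijk}\le1$ on $B_{ij}$. The average $s_{ij}^{(t)}$ is therefore at most the ratio in $(H_t)$, which gives \eqref{eq:good}.

\medskip\noindent{\bf Bad edges.}
Let $ij\in E_b$. If neither (a) nor (b) occurred for any label, then $ij$ would be good by (P1) and (P2). Hence $s_{ij}^*\ge1/m$. The weights are at most $1$, and at least $1/e$ on $G_{ij}$, so Lemma \ref{lem:count} gives
\begin{equation}\label{eq:gap}
s_{ij}^{(t)}\ge\frac1{e|N_{ij}|}\sum_{k\in G_{ij}}d_{ijk}
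\ge\frac{p_v|G_{ij}|}{3e|N_{ij}|}\,s_{ij}^*
\ge c\,s_{ij}^*\ge\frac cm.
\end{equation}
This includes \eqref{eq:bad}.

\medskip\noindent{\bf New weights.}
Let $ij\in E$. By \eqref{eq:good}, $w_{ijk}^{(t+1)}\ge1/e$ for $k\in G_{ij}$. By \eqref{eq:gap}, $w_{ijk}^{(t+1)}\le e^{-c\beta_t/m}$ for $k\in B_{ij}$. Using in turn $|B_{ij}|/|G_{ij}|\le\lambda/(1-\lambda)$, the inequality $e^{1-z}\le1/z$ for $z>0$, and the condition on $r$, we obtain
\begin{equation}\label{eq:step}
\frac{\sum_{k\in B_{ij}}w_{ijk}^{(t+1)}}{\sum_{k\in N_{ij}}w_{ijk}^{(t+1)}}
\le\frac{\lambda}{1-\lambda}\,e^{1-c\beta_t/m}
\le\frac{3em\lambda}{(1-\lambda)^2p_v\,\beta_t}
\le\frac1{2r\beta_t}=\frac1{2\beta_{t+1}}.
\end{equation}
This establishes $(H_{t+1})$ and proves the theorem. Stopping at the first inequality of \eqref{eq:step} gives \eqref{eq:fast}. \qed

\section{Discussion of the Dependence on $m$}
\label{sec:sharp}

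The proof above replaces every nonzero corruption level by $1/m$, which may look wasteful. For $p_v=1/2$, Theorem \ref{thm:main} admits some $r>1$ whenever $\lambda\le1/(36m)$. The next example shows that this range can be enlarged by at most a constant factor.

\begin{proposition}
Let $m\ge3$ and let $\lambda\in[e/m,1)$ be rational. There is a $\frac12$-cycle verifiable instance with these values of $m$ and $\lambda$ such that, for all $0<\beta_0\le1/(2\lambda)$ and $r>1$, the bound \eqref{eq:good} fails for some $t$.
\end{proposition}

\begin{proof}
Take the complete graph on $n$ nodes, where $q=\lambda(n-2)$ is an integer and $n-2-q\ge2em$. Fix two nodes $u,v$ and a set $K$ of $q$ other nodes. Let $S_u=\{1\}$, and let $S_i=[m]$ for $i\ne u$. For each $k\in K$, corrupt $vk$ by deleting the match of label $1$. All other edges are good.

Every edge has at most $q$ bad cycles, and $uv$ has exactly $q$, so $\lambda$ has the prescribed value. Every edge has at least $2em$ good cycles $k$, and all but at most one of them have $S_k=[m]$. The instance is therefore $\frac12$-cycle verifiable.

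Suppose that \eqref{eq:good} holds for all $t$. Then good cycles always have weight at least $1/e$. For $k\in K$ and $l\notin\{u,v,k\}$, the cycle $vkl$ has $3(m-1)$ closed wedges and at most one open wedge, so $d_{vkl}\le1/(2m)$. The remaining cycle $vku$ has weight at most $1$, while the cycles of $vk$ have total weight at least $2m$. Hence $s_{vk}^{(t)}\le1/m$ for all $t$.

Since $\beta_0\le m/(2e)$ and $r>1$, there is a last index $t$ with $\beta_t\le m/2$. For $k\in K$, the cycle $uvk$ has a single wedge, which is open, so $d_{uvk}=1$. Moreover, $\beta_ts_{uk}^{(t)}\le1/2$ and $\beta_ts_{vk}^{(t)}\le1/2$, so $w_{uvk}^{(t+1)}\ge1/e$. It follows that
\[
s_{uv}^{(t+1)}\ge\frac{q}{e(n-2)}=\frac\lambda e\ge\frac1m>\frac1{2\beta_{t+1}},
\]
which contradicts \eqref{eq:good} for the good edge $uv$.
\end{proof}

\end{document}
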